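# A short proof that constrained CRSC yields MFCQ reductions and local error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, da Rosa and Secchin showed that, for $\mathcal C^1$ constraints, the constrained constant rank of the subspace component condition (C-CRSC) has three local consequences. The inequalities of the subspace component hold as equalities on the feasible set, the system can be reduced to one satisfying the Mangasarian-Fromovitz constraint qualification (MFCQ), and a local error bound (LEB) holds. We give a short direct proof of all three. After one change of coordinates, they follow from an identity and an inequality, and the feasible point required by LEB is given by a formula. The proof rests on the inverse function theorem, the mean value theorem and Farkas' lemma. It uses only the two rank requirements of C-CRSC, so the positive dependence requirement can be dropped. Applied in a chart, it also gives LEB under CRSC on finite-dimensional Riemannian manifolds, with no embedding assumption.

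## 1 Introduction

We study the constraints of the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

where $h:D\to\mathbb R^m$ and $g:D\to\mathbb R^p$ are $\mathcal C^1$ on an open set $D\subseteq\mathbb R^n$. The feasible set and the infeasibility measure are

$$\Omega=\{x\in D\mid h(x)=0,\ g(x)\le0\},\qquad r(x)=\|(h(x),g(x)_+)\|_\infty .$$

Redundant constraints can destroy MFCQ without changing $\Omega$, and constraint qualifications (CQs) of constant-rank type are designed to tolerate them. Janin [9] introduced the constant rank CQ, and Lu [12] showed that it leads to MFCQ after a local rewriting of the constraints. The weaker *constant rank of the subspace component* (CRSC) is due to Andreani, Haeser, Schuverdt and Silva [5]; an equivalent condition was studied by Kruger, Minchenko and Outrata [10]. Under CRSC, certain inequalities are locally equalities [5, Lemma 5.3], the system reduces to one satisfying MFCQ [13, Theorem 3.1], and LEB holds (see [7] for $\mathcal C^1$ data).

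Andreani, da Rosa and Secchin [3] extended these three facts to *constrained CRSC* (C-CRSC), in which the rank is tested only on a manifold defined by some of the constraints. This is their main result [3, Theorems 5 and 6]. Their proof first establishes a stability lemma, eliminates variables, and verifies CRSC for the resulting system. It then applies the theorems of [5, 13] and lifts the reduction back to the original variables. LEB needs a further argument, by contradiction on sequences of projections, which starts from the error bound under MFCQ.

The proof given here does not pass through CRSC and uses none of these results. We take a maximal independent family of constraints of the subspace component as coordinates $v$, and complete them to coordinates $(u,v)$. We show that every constraint of the subspace component vanishes when $v=0$, and that $\|v\|_2$ is at most a multiple of $r(u,v)$. The contributions are the following.

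- *The reduction to MFCQ* under C-CRSC is read off from these two facts (Theorem 1).
- *The error bound* under C-CRSC follows by setting $v=0$ and taking one step along a fixed direction (Theorem 2). Theorems 1 and 2 include the results on CRSC quoted above. They need only two of the three requirements of C-CRSC, which is a strictly weaker hypothesis (Example 1).
- *On a finite-dimensional Riemannian manifold*, CRSC implies LEB (Theorem 3). This was conjectured in [1] and proved in [3, Theorem 7] for manifolds embedded in $\mathbb R^n$.

The individual devices are classical. The coordinates are those of the usual proof of the constant rank theorem. Our linear estimate is an easy case of Hoffman's bound [8], and restoring feasibility along a strictly feasible direction is familiar from the stability theory of regular systems [14]. The closest precedent for our identity is a lemma of Andreani, Haeser, da Rosa and Silveira [4, Lemma 2.3]. For $\mathcal C^2$ data, they apply the constant rank theorem twice, under the same two rank requirements, to construct curves along which the subspace component vanishes. For the reduction itself they rely on [3].

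Section 2 contains the definitions and a lemma on the linearized system. Section 3 treats the reduction, Section 4 treats error bounds, and Section 5 concludes.

**Notation.** For a map $S$ and an index set $I$, $S_I$ collects the components indexed by $I$. The matrix $\nabla S(x)$ has the gradients of the components of $S$ as its columns, and $\nabla_uS$, $\nabla_vS$ are its blocks of partial derivatives. We write $a_+=\max\{a,0\}$ componentwise, and $B_\delta(x)$ for the open Euclidean ball. An empty family has rank $0$, and an empty vector has norm $0$.

## 2 CQs and the subspace component

Fix $x^*\in\Omega$ and let $J=\{j\mid g_j(x^*)=0\}$. The *linearized cone* is

$$L=\{z\in\mathbb R^n\mid \nabla h(x^*)^tz=0,\ \nabla g_J(x^*)^tz\le0\}.$$

Following [5], we split $J$ into

$$J_-=\{j\in J\mid -\nabla g_j(x^*)=\nabla h(x^*)\lambda+\nabla g_J(x^*)\mu\ \text{ for some }\lambda\text{ and some }\mu\ge0\}$$

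and $J_+=J\setminus J_-$. The constraints of the subspace component form the map

$$F=(h,g_{J_-}),\qquad F(x^*)=0 .$$

**Definition 1.** *The point $x^*$ satisfies*

1. *MFCQ if $\nabla h(x^*)\lambda+\nabla g_J(x^*)\mu=0$ with $\mu\ge0$ forces $\lambda=0$ and $\mu=0$;*
2. *CRSC [5] if $\nabla F$ has constant rank near $x^*$;*
3. *MFCQ-reducible [3] if there are $I'\subseteq\{1,\dots,m\}$, $J'_=\subseteq J_-$ and $J'\subseteq\{1,\dots,p\}\setminus J'_=$ such that*
$$\Omega'=\{x\in D\mid h_{I'}(x)=0,\ g_{J'_=}(x)=0,\ g_{J'}(x)\le0\}$$
*agrees with $\Omega$ near $x^*$, and the system describing $\Omega'$ satisfies MFCQ at $x^*$;*
4. *LEB if there is $C>0$ such that, for every $x$ near $x^*$, some $\bar x\in\Omega$ has $\|x-\bar x\|_2\le C\,r(x)$.*

**Definition 2** ([3, Definition 3])**.** *The point $x^*$ satisfies C-CRSC if there are $\mathcal I\subseteq\{1,\dots,m\}$ and $\mathcal J\subseteq J_-$ such that, with $G=(h_{\mathcal I},g_{\mathcal J})$,*

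1. *$\nabla G$ has constant rank near $x^*$;*
2. *for every $j\in\mathcal J$, $-\nabla g_j(x^*)=\nabla h_{\mathcal I}(x^*)\lambda+\nabla g_{\mathcal J}(x^*)\mu$ for some $\lambda$ and some $\mu\ge0$;*
3. *$\nabla F$ has constant rank on $\{x\in B_\delta(x^*)\mid G(x)=0\}$ for some $\delta>0$.*

CRSC is the case $\mathcal I=\mathcal J=\emptyset$. The next lemma is standard polyhedral geometry (compare [13, Lemma 3.2]) and requires no CQ.

**Lemma 1.**

1. *There is $d\in\mathbb R^n$ with $\nabla F(x^*)^td=0$ and $\nabla g_j(x^*)^td<0$ for all $j\in J_+$.*
2. *If $\nabla h(x^*)^tz=0$ and $\nabla g_{J_-}(x^*)^tz\le0$, then $\nabla F(x^*)^tz=0$.*

*Proof.* By Farkas' lemma, an index $j\in J$ lies in $J_-$ exactly when $\nabla g_j(x^*)^tz\ge0$ for all $z\in L$. Hence $\nabla F(x^*)^t$ vanishes on $L$, and each $j\in J_+$ admits $d^j\in L$ with $\nabla g_j(x^*)^td^j<0$. The vector $d=\sum_{j\in J_+}d^j$ proves item 1. If $z$ is as in item 2, then $z+\tau d\in L$ for large $\tau$, so $\nabla F(x^*)^tz=\nabla F(x^*)^t(z+\tau d)=0$. ∎

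## 3 Reduction to MFCQ

Assume items 1 and 3 of Definition 2. Select components of $G$ whose gradients at $x^*$ form a basis of the range of $\nabla G(x^*)$. Add components of $F$ until the gradients form a basis of the range of $\nabla F(x^*)$. Denote all the selected components by

$$H=(h_{I'},g_{J'_=}):D\to\mathbb R^s,\qquad J'_=\subseteq J_-,\quad s=\operatorname{rank}\nabla F(x^*).$$

Choose a linear map $A:\mathbb R^n\to\mathbb R^{n-s}$ for which $\Phi(x)=(A(x-x^*),H(x))$ has an invertible Jacobian at $x^*$. By the inverse function theorem, $\Phi$ is a $\mathcal C^1$ diffeomorphism from a neighbourhood of $x^*$ onto a neighbourhood of $0$.

Composing the constraints with $\Phi^{-1}$ multiplies all gradients at a given point by the same invertible matrix. It therefore preserves ranks, the sets $J_\pm$, and MFCQ for any subsystem. It also preserves LEB, because $\Phi$ and $\Phi^{-1}$ are locally Lipschitz. So in the proofs of Theorems 1 and 2 we may assume that

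$$x=(u,v)\in\mathbb R^{n-s}\times\mathbb R^s,\qquad x^*=0,\qquad H(u,v)=v. \tag{1}$$

Either block of variables may be empty.

**Lemma 2.** *Assume items 1 and 3 of Definition 2, and use the coordinates (1). There are $c>0$ and a ball $U$ centred at $0$ such that, for all $(u,v)\in U$,*

$$F(u,0)=0, \tag{2}$$

$$c\,\|v\|_2\le r(u,v). \tag{3}$$

*Proof.* The selected components are coordinates of $v$. At every point, their gradients are thus linearly independent and have zero $u$-part.

By item 1, the gradients of the selected components of $G$ still span the range of $\nabla G$ at all points near $0$. Hence $\nabla_uG=0$ there, and $G(u,0)=G(0,0)=0$ for small $u$. Item 3 now applies at the points $(u,0)$ and shows that $\nabla F(u,0)$ has rank $s$. Its range is then spanned by the columns of $\nabla H$. Hence $\nabla_uF(u,0)=0$, and $F(u,0)=F(0,0)=0$ for small $u$. This is (2).

For (3), consider the linearized infeasibility

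$$\ell(v)=\big\|\big(\nabla_vh(0)^tv,\ [\nabla_vg_{J_-}(0)^tv]_+\big)\big\|_\infty .$$

If $\ell(v)=0$, item 2 of Lemma 1 with $z=(0,v)$ gives $\nabla F(0)^tz=0$, and in particular $v=\nabla H(0)^tz=0$. Since $\ell$ is continuous and positively homogeneous, there is $c>0$ with $\ell(v)\ge2c\|v\|_2$ for all $v$. By (2), the mean value theorem and the continuity of $\nabla F$, every component $F_i$ satisfies

$$|F_i(u,v)-\nabla_vF_i(0)^tv|=|F_i(u,v)-F_i(u,0)-\nabla_vF_i(0)^tv|\le c\|v\|_2$$

on a small enough ball $U$. Therefore $r(u,v)\ge\ell(v)-c\|v\|_2\ge c\|v\|_2$ on $U$. ∎

From now on we take $U$ so small that $g_j<0$ on $U$ for all $j\notin J$.

**Theorem 1.** *Let $x^*\in\Omega$ satisfy C-CRSC, or only items 1 and 3 of Definition 2. Then*

1. *$g_{J_-}(x)=0$ for all $x\in\Omega$ near $x^*$;*
2. *$x^*$ satisfies MFCQ-reducible, with $\Omega'=\{x\in D\mid H(x)=0,\ g_{J_+}(x)\le0\}$.*

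*Proof.* Use the coordinates (1). A feasible point of $U$ has $v=0$ by (3), and so $F$ vanishes at it by (2). This proves item 1 and the inclusion $\Omega\cap U\subseteq\Omega'$. Conversely, a point of $\Omega'\cap U$ has $v=0$, so $F$ vanishes at it by (2), and it is feasible.

To check MFCQ, let $\nabla H(0)\lambda+\nabla g_{J_+}(0)\mu=0$ with $\mu\ge0$. Taking the inner product with the vector $d$ of Lemma 1 gives $\mu=0$. Then $\lambda=0$, because the columns of $\nabla H(0)$ are linearly independent. ∎

Dropping item 2 of Definition 2 does enlarge the class of systems covered.

**Example 1** (Items 1 and 3 do not imply C-CRSC)**.** In $\mathbb R^2$, take $x^*=0$ and

$$g_1(x)=x_1\le0,\qquad g_2(x)=-x_1+x_1^2x_2\le0 .$$

The gradients are $(1,0)$ and $(-1+2x_1x_2,\,x_1^2)$, so $J_-=\{1,2\}$. Their rank is $1$ if $x_1=0$ and $2$ otherwise. Thus items 1 and 3 hold with $\mathcal J=\{1\}$. However, C-CRSC fails: $\mathcal J=\emptyset$ violates item 3, $\mathcal J=\{1,2\}$ violates item 1, and both singletons violate item 2.

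## 4 Local error bound

By (2), the constraints in $F$ are satisfied once $v$ is set to $0$, and by (3) this moves the point by at most $r(x)/c$. The constraints in $J_+$ are then restored by a step along $d$, which keeps $v=0$.

**Theorem 2.** *Let $x^*\in\Omega$ satisfy C-CRSC, or only items 1 and 3 of Definition 2. Then $x^*$ satisfies LEB. In particular, both hypotheses are CQs.*

*Proof.* Use the coordinates (1). The vector $d$ of Lemma 1 satisfies $\nabla H(0)^td=0$, so $d=(e,0)$ for some $e\in\mathbb R^{n-s}$. After scaling $d$ and shrinking $U$, there is $K>0$ such that, for all $j\in J_+$,

$$\nabla g_j(x)^td\le-1\quad\text{and}\quad\|\nabla g_j(x)\|_2\le K\qquad\text{for all }x\in U .$$

Given $x=(u,v)$, define

$$\tau=(1+K/c)\,r(x),\qquad \bar x=(u+\tau e,\,0).$$

Since $r$ is continuous and $r(0)=0$, the points $x$, $(u,0)$ and $\bar x$ lie in $U$ when $x$ is near $0$. Then $F(\bar x)=0$ by (2). For $j\in J_+$, the mean value theorem and (3) give

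$$g_j(\bar x)\le g_j(u,0)-\tau\le g_j(x)+K\|v\|_2-\tau\le(1+K/c)\,r(x)-\tau=0 .$$

Hence $\bar x\in\Omega$, and

$$\|x-\bar x\|_2\le\|v\|_2+\tau\|e\|_2\le\big(1/c+(1+K/c)\|e\|_2\big)\,r(x).$$

This is LEB.

For the last assertion, let $z\in L$. Then $r(x^*+\tau z)=o(\tau)$ as $\tau\downarrow0$, so LEB provides feasible points $x^*+\tau z+o(\tau)$. Thus every $z\in L$ is tangent to $\Omega$, which is Abadie's CQ. ∎

### 4.1 CRSC and LEB on Riemannian manifolds

Let $\mathcal M$ be a connected smooth Riemannian manifold of finite dimension $n$, without boundary, with distance $d_{\mathcal M}$. Let $h$ and $g$ be $\mathcal C^1$ on $\mathcal M$, and fix a point $x^*$ of

$$\Omega_{\mathcal M}=\{x\in\mathcal M\mid h(x)=0,\ g(x)\le0\}.$$

Define $J_-$ as in Section 2, with Riemannian gradients in place of Euclidean ones. The point $x^*$ satisfies *$\mathcal M$-CRSC* [1] if the family $\{\operatorname{grad}h_i(x),\operatorname{grad}g_j(x)\mid i=1,\dots,m,\ j\in J_-\}$ has constant rank for $x\in\mathcal M$ near $x^*$.

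The proof of [3, Theorem 7] describes an embedded manifold by equations and invokes a transfer theorem from [2]. A chart makes both steps unnecessary. Charts were used to study other CQs by Bergmann and Herzog [6], and the argument below could equally start from the Euclidean error bound of [7].

**Theorem 3.** *If $x^*\in\Omega_{\mathcal M}$ satisfies $\mathcal M$-CRSC, there are $C,\delta>0$ such that*

$$\inf_{w\in\Omega_{\mathcal M}}d_{\mathcal M}(x,w)\le C\,r(x)\qquad\text{whenever } d_{\mathcal M}(x,x^*)<\delta .$$

*Proof.* Let $\psi:D\to\mathcal M$ be the inverse of a chart, with $\psi(0)=x^*$. Take $D$ to be a ball centred at $0$ on which the operator norm of the differential $d\psi$ is bounded by some $K$. For every $\mathcal C^1$ function $\varphi$ on $\mathcal M$,

$$\nabla(\varphi\circ\psi)(y)=d\psi(y)^*\operatorname{grad}\varphi(\psi(y)),$$

and the adjoint $d\psi(y)^*$ is an isomorphism. So the system $h\circ\psi=0$, $g\circ\psi\le0$ has the same set $J_-$ and satisfies CRSC at $0$.

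By Theorem 2, there is $C_0>0$ such that every $y$ near $0$ admits $\bar y\in D$ with $\psi(\bar y)\in\Omega_{\mathcal M}$ and $\|y-\bar y\|_2\le C_0\,r(\psi(y))$. The image under $\psi$ of the segment from $y$ to $\bar y$ has length at most $K\|y-\bar y\|_2$. Therefore

$$d_{\mathcal M}(\psi(y),\psi(\bar y))\le KC_0\,r(\psi(y)).$$

Finally, $d_{\mathcal M}$ induces the topology of $\mathcal M$ [11, Theorem 13.29], so the points $\psi(y)$ with $y$ near $0$ cover a Riemannian ball centred at $x^*$. ∎

## 5 Conclusions

The rank requirements of C-CRSC enter the argument once, to prove that the subspace component vanishes on $\{v=0\}$. The definition of $J_-$ supplies the rest: the infeasibility grows linearly in $v$, and one direction inside $\{v=0\}$ decreases all the other active constraints. The implicit equalities, the reduction to MFCQ and the error bound follow from this description, with no prior theory of CRSC and no error bound for MFCQ.
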